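# A sharp threshold for dimension-independent density estimation on images

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a Markov random field on a pixel grid can be learned from a number of images that does not depend on the number of pixels $d$. Error is measured per pixel, as the fraction of pixels that must be changed to turn a generated image into a real one. For nearest-neighbor fields with unknown Lipschitz potentials of interaction strength at most $\beta$, dimension-independent learning is possible if and only if $\beta\le\beta_c=\frac12\log(1+\sqrt2)$, the critical point of the planar Ising model. Below $\beta_c$ the minimax rate is $n^{-1/4}$, with constants free of $d$. Above it, nearly $d$ images are necessary. For binary images we find the limiting risk exactly. When $1\ll n\le d/\log^{15}d$, it converges to $\frac12(1-\sinh^{-4}2\beta)_+^{1/8}$, and it is attained by pasting together random training patches. The upper bounds rest on a comparison theorem: in any pairwise Markov field, disagreements spread no more than magnetization does in an Ising ferromagnet of the same strength.

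## 1 Introduction

Generative models learn distributions on images from far fewer samples than classical theory demands. Vandermeulen, Tai and Aragam (2024b) proposed conditional independence as the reason. They showed that a positive Lipschitz density that is Markov to a graph with clique number $r$ can be estimated at rate $n^{-1/(2+r)}$, up to logarithms, and by neural networks at rate $n^{-1/(4+r)}$. Since $r$ does not change when an image is enlarged, they argued that large and small images are learned at the same rate.

Their theorems fix the dimension $d$, and the constants grow with it. In total variation this is unavoidable, since even independent pixels require $n\gtrsim d$. But total variation counts an image with one wrong pixel as a complete failure. This paper asks whether the Markov property makes the *sample size* independent of $d$ when a small fraction of wrong pixels is tolerated.

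We show that the answer is decided by a phase transition. Let $\beta$ bound the strength of the interactions between adjacent pixels, and let

$$
m^*(\beta)=\big(1-\sinh^{-4}2\beta\big)_+^{1/8}
$$

be the spontaneous magnetization of the planar Ising model. It vanishes exactly when $\beta\le\beta_c$. For binary images, a simple patch estimator reaches per-pixel error $m^*(\beta)/2+\varepsilon$ with a sample size independent of $d$. No estimator does asymptotically better until $n$ is nearly $d$. For continuous pixels with nonparametric potentials, the threshold is the same and the limiting error is determined up to a factor of two. The clique number equals $2$ throughout, so it does not distinguish the two regimes.

## 2 Background and Related Work

This section reviews what is known about estimating Markov fields and credits the ideas from statistical mechanics that we use.

### 2.1 Structured density estimation

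Lipschitz densities on $[0,1]^d$ have minimax $L^1$ rate $n^{-1/(2+d)}$ (see Devroye and Lugosi, 2001). Vandermeulen et al. (2024a,b) replaced $d$ in the exponent by graph parameters. Kwon et al. (2025) and Kumar and Deb (2026) analyze diffusion models under factorization assumptions, and Gottwald et al. (2025) use locality to reduce the dimension of score estimation. For Ising models on a grid, the minimax total variation risk has order $\min(1,\sqrt{d/n})$ (Devroye, Mehrabian and Reddad, 2020).

### 2.2 Normalized losses and patch models

When $n<d$ it is standard to normalize the loss by the dimension, as Soloff, Guntuboyina and Jordan (2020) do for Gaussian models. Our loss is Ornstein's distance, in which Ornstein and Weiss (1990) studied the estimation of stationary processes. Our patch estimator is the simplest form of patch-based texture synthesis (Efros and Freeman, 2001). Kamb and Ganguli (2024) argue that convolutional diffusion models also produce mosaics of training patches.

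### 2.3 Phase transitions

The critical point $\beta_c$ is due to Onsager (1944), and the formula for $m^*$ to Onsager and Yang (1952). Stability of Gibbs measures under mixing conditions goes back to Dobrushin and Shlosman (1985), whose block argument we use.

Ding, Song and Sun (2023) proved that in an Ising ferromagnet, the influence of the boundary on a spin is largest in zero field. Theorem 4.2 extends their inequality to arbitrary pair potentials and state spaces, and strengthens it to a single coupling that works at every site. Its induction is modeled on theirs.

Sly (2010) used graphs with two phases as bits to prove computational hardness of sampling, and Risteski and Vuong (2026) establish a computational transition for learning to sample. Our lower bound borrows Sly's gadget idea and the planar encoding of circuits (Goldschlager, 1977; Barahona, 1982), but it is information-theoretic. Its use of tiny perturbations is related to disorder chaos in transport distance (El Alaoui, Montanari and Sellke, 2022).

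## 3 Grid Models and Per-Pixel Error

Let $(V,E)$ be the $N\times N$ nearest-neighbor grid, with $d=N^2$. Its maximal cliques are edges, so the Hammersley–Clifford form of a Markov density is

$$
p(x)\ \propto\ \prod_{v\in V}\psi_v(x_v)\prod_{uv\in E}e^{\phi_{uv}(x_u,x_v)}. \tag{1}
$$

The *strength* of a pair potential is

$$
\|\phi\|_\times=\tfrac14\sup_{x,x',y,y'}\big|\phi(x,y)-\phi(x',y)-\phi(x,y')+\phi(x',y')\big|.
$$

For positive $p$, this is a quarter of the largest conditional log odds ratio between the two pixels. We consider two classes.

- **Binary images.** $\mathcal B_d(\beta)$ consists of the laws $p(x)\propto\exp\big(\sum_{uv}J_{uv}x_ux_v+\sum_vh_vx_v\big)$ on $\{\pm1\}^V$, with $|J_{uv}|\le\beta$ and arbitrary real $h_v$.
- **Grayscale images.** $\mathcal L_d(\beta,L)$ consists of the densities (1) on $[0,1]^V$ in which every $\psi_v$ is an $L$-Lipschitz probability density and every $\phi_{uv}$ is $L$-Lipschitz with strength at most $\beta$.

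The potentials are unknown and may vary from place to place. The loss and the minimax risk from $n$ i.i.d. samples are

$$
W(p,q)=\inf_{X\sim p,\ Y\sim q}\frac1d\,\mathbb E\,\#\{v:X_v\ne Y_v\},
\qquad
\mathcal R_n(\mathcal P)=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E\,W(p,\hat p),
$$

where the first infimum is over couplings. The loss $W$ is at most the total variation distance. It forgives scattered errors, but it detects errors in the large-scale arrangement of an image.

## 4 Density Estimation Across the Critical Point

We describe an estimator, state the main theorem and its consequences, and then give the optimal rate below the threshold. The theorems are proved in the appendices.

### 4.1 The patch mosaic

Cut the grid into $R\times R$ patches, allowing smaller ones along two sides. The *patch mosaic* is the product of estimates of the patch marginals. For binary images we use empirical distributions, so a generated image copies each patch from an independently chosen training image. For grayscale images we use histograms. The patch size $R=R_n$ tends to infinity slowly and does not depend on $d$.

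### 4.2 Main result

**Theorem 4.1.** *Fix $\beta>0$ and $L\ge\max(36,9\beta)$.*

*(a) The patch mosaic achieves*

$$
\limsup_{n\to\infty}\ \sup_d\ \mathcal R_n(\mathcal B_d(\beta))\le\tfrac12m^*(\beta),
\qquad
\limsup_{n\to\infty}\ \sup_d\ \mathcal R_n(\mathcal L_d(\beta,L))\le m^*(\beta).
$$

*(b) If $d\to\infty$ and $n\le d/\log^{15}d$, both minimax risks are at least $\frac12m^*(\beta)-o(1)$.*

*In particular, each class can be learned to arbitrary accuracy from a sample size independent of $d$ if and only if $\beta\le\beta_c$. Moreover, $\mathcal R_n(\mathcal B_d(\beta))\to\frac12m^*(\beta)$ whenever $n\to\infty$ and $n\le d/\log^{15}d$.*

The Ising model governs the nonparametric class because it is extremal in the following sense. For $J,h\ge0$ on a finite graph, let $\langle\cdot\rangle_h$ denote expectation under the law proportional to $\exp\big(\sum J_{uv}\sigma_u\sigma_v+\sum h_v\sigma_v\big)$ on $\{\pm1\}^V$. Write $\operatorname{osc}f=\max f-\min f$.

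**Theorem 4.2 (Comparison).** *Let $(V,E)$ be any finite graph with finite state spaces $\mathcal X_v$. For $\alpha$ in a finite set $I$, let*

$$
\mu^\alpha(x)\propto\exp\Big(\sum_vf_v^\alpha(x_v)+\sum_{uv\in E}\phi_{uv}(x_u,x_v)\Big),
$$

*where $\|\phi_{uv}\|_\times\le J_{uv}$ and $\operatorname{osc}(f_v^\alpha-f_v^{\alpha'})\le4h_v$ for all $\alpha,\alpha'$. Suppose that $|I|=2$, or that $|\mathcal X_v|\le2$ for every $v$. Then there is a coupling $(X^\alpha)_{\alpha\in I}$ of these laws such that*

$$
\mathbb P\big(\text{the }X_o^\alpha\text{ are not all equal}\big)\le\langle\sigma_o\rangle_h\qquad\text{for every }o\in V.
$$

### 4.3 Consequences of Main Results

**Images.** Since $e^{4\beta_c}=3+2\sqrt2$, dimension independence is guaranteed when conditional odds ratios between adjacent pixels are at most about $5.83$. The error rises steeply after that. At $\beta=1/2$ the limiting risk for binary images exceeds $0.45$, while fair coin flips achieve $0.5$. The range of $n$ in Theorem 4.1(b) is optimal up to logarithms for binary images, because the total variation risk tends to zero when $n\gg d$ (Devroye et al., 2020).

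The lower bound also applies to grids with diagonals and to the graph powers proposed by Vandermeulen et al. (2024b), since these contain the grid. It is a worst-case statement about specially constructed potentials. It shows that small cliques and bounded smooth potentials do not suffice to explain learning from $n\ll d$ images.

**Likelihood.** Per-pixel likelihood does not detect the transition. For $p\in\mathcal B_d(\beta)$, deleting the at most $2d/R$ edges between patches changes $\log p$ by at most $4\beta d/R$. The product of the patch marginals is therefore within $4\beta d/R$ of $p$ in KL divergence. With add-one smoothing on each patch, the mosaic satisfies

$$
\tfrac1d\,\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\le4\beta/R+2^{R^2}/n.
$$

So for $\beta>\beta_c$, a bounded sample gives nearly optimal bits per pixel, although accurate generation can require nearly $d$ samples.

**Sequences and video.** A path has no phase transition, so Theorem 4.3 below gives dimension independence for sequences at every $\beta$. For video, modeled by a three-dimensional grid, it does so below the three-dimensional Ising critical point.

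### 4.4 The optimal rate below the threshold

Let $\beta_c(D)$ be the Ising critical point of $\mathbb Z^D$, so that $\beta_c(1)=\infty$ and $\beta_c(2)=\beta_c$. Define $\mathcal L_d(\beta,L)$ in the same way on the $D$-dimensional grid with $d=N^D$ sites, where $N\ge2$.

**Theorem 4.3.** *If $0<\beta<\beta_c(D)$ and $L>0$, there are $c,C>0$, depending only on $\beta,L,D$, such that for all $n$ and $d$,*

$$
c\,n^{-1/4}\le\mathcal R_n(\mathcal L_d(\beta,L))\le C\,n^{-1/4}.
$$

This is the clique rate $n^{-1/(2+r)}$ with $r=2$, now with no dependence on $d$. The estimator is a minimum distance estimator, and we make no claim about its running time.

## 5 Conclusion

Conditional independence makes the per-pixel sample complexity of images independent of their size exactly up to the Ising critical point. Beyond it, large-scale structure can be hidden in many individually undetectable parameters. For binary images, a collage of training patches is then asymptotically minimax until the sample size is nearly the number of pixels.

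We have not determined the exact constant for grayscale images, the rate at $\beta_c$, or the threshold for larger cliques. Our hard instances are not translation invariant, so it is also natural to ask whether weight sharing restores dimension independence for nonparametric potentials above $\beta_c$.

## References

- K. Alexander. On weak mixing in lattice models. *Probab. Theory Related Fields* 110, 1998.
- F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A* 15, 1982.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14, 2020.
- J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186, 2023.
- R. Dobrushin and S. Shlosman. Constructive criterion for the uniqueness of Gibbs field. In *Statistical Physics and Dynamical Systems*, 1985.
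- H. Duminil-Copin, A. Raoufi and V. Tassion. Sharp phase transition for random-cluster and Potts models via decision trees. *Ann. of Math.* 189, 2019.
- A. Efros and W. Freeman. Image quilting for texture synthesis and transfer. *SIGGRAPH*, 2001.
- A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.
- L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.
- G. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
- G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
- M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. arXiv:2412.20292, 2024.
- S. Kumar and N. Deb. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.
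- H. K. Kwon, D. Kim, I. Ohn and M. Chae. Nonparametric estimation of a factorizable density using diffusion models. arXiv:2501.01783, 2025.
- L. Onsager. Crystal statistics I. *Phys. Rev.* 65, 1944.
- D. Ornstein and B. Weiss. How sampling reveals a process. *Ann. Probab.* 18, 1990.
- A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- J. Soloff, A. Guntuboyina and M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.
- R. Vandermeulen, W. M. Tai and B. Aragam. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685, 2024a.
- R. Vandermeulen, W. M. Tai and B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095, 2024b.
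- C. N. Yang. The spontaneous magnetization of a two-dimensional Ising model. *Phys. Rev.* 85, 1952.

## A Notation and Preliminaries

Lattice distances are $\ell^\infty$ distances. Let $\mathsf T$ denote the transport distance for the unnormalized Hamming cost, so that $W=\mathsf T/d$. It is a jointly convex metric and is subadditive over products. By Kantorovich duality, $\mathsf T(p,q)$ is the supremum of $\mathbb E_pf-\mathbb E_qf$ over measurable $f$ that change by at most $1$ when one coordinate changes.

For $U\subseteq V$, let $p_U(\cdot\mid x)$ be the conditional law on $U$ given the values of $x$ outside $U$. Formula (1) defines it for every $x$.

### A.1 Preliminary results

Consider the Ising model on $\mathbb Z^D$ with coupling $\beta$. Let $m_j$ be the mean spin at the origin when all spins at distance at least $j$ are fixed to $+1$. We use the following known facts.

- **(I1)** (Griffiths' inequalities.) For $J,h\ge0$, both $\langle\sigma_o\rangle_h$ and $\langle\sigma_o\sigma_y\rangle_h$ are nonnegative and nondecreasing in every $J_{uv}$ and $h_v$.
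- **(I2)** (Onsager–Yang.) If $D=2$, then $m_j\downarrow m^*(\beta)$.
- **(I3)** (See Duminil-Copin, Raoufi and Tassion, 2019.) If $\beta<\beta_c(D)$, then $m_j\le e^{-cj}$ for some $c>0$. Hence there is $\chi<\infty$ such that $\sum_o\langle\sigma_o\sigma_y\rangle_0\le\chi$ for every finite subgraph of $\mathbb Z^D$ and every vertex $y$ in it.

We also use Fano's inequality in the following form. Let $\Theta$ be a random parameter, and suppose that an event $\mathcal E(\Theta,q)$ has probability at most $e^{-K}$ for every fixed $q$. Then every estimator satisfies

$$
\mathbb P\big(\mathcal E(\Theta,\hat p)\big)\le\frac{I(\Theta;\text{sample})+\log2}{K}. \tag{2}
$$

This is data processing applied to the joint law of $(\Theta,\hat p)$ and the product of its marginals.

## B Proof of Theorem 4.2

We induct on $|V|$ and, for fixed $|V|$, on the number of vertices with $h_v>0$. If there are none, all the laws coincide. Otherwise fix $v$ with $h_v>0$, and let $\tilde h$ be $h$ with its value at $v$ replaced by $0$.

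**Step 1: reduction to two states at $v$.** Suppose $|\mathcal X_v|>2$, so that $I=\{1,2\}$. Put $\Delta(s)=\mu^1(x_v=s)-\mu^2(x_v=s)$ and $\tau=\sum_s\Delta(s)_+$. Consider the following functions $\eta$ on $\mathcal X_v$:

$$
\mathbf 1_s\quad\text{when }\Delta(s)=0,
\qquad
\frac{|\Delta(s')|\,\mathbf 1_s+\Delta(s)\,\mathbf 1_{s'}}{\tau}\quad\text{when }\Delta(s)>0>\Delta(s').
$$

They sum to $1$, and each has the same expectation under $\mu^1$ and $\mu^2$. So $\mu^1$ and $\mu^2$ are mixtures, with the same weights, of the laws proportional to $\eta(x_v)\mu^\alpha(x)$. Each such pair satisfies the hypotheses with the same $h$ and has at most two states at $v$. It suffices to couple each pair.

If $v$ has only one state, the hypotheses hold with $\tilde h$, and we finish by induction and (I1). From now on let $\mathcal X_v=\{0,1\}$.

**Step 2: comparing the odds at $v$.** Write the odds of $x_v=1$ under $\mu^\alpha$ as $a_\alpha b_\alpha$, where $b_\alpha=\exp(f_v^\alpha(1)-f_v^\alpha(0))$. For $z>0$, let $\nu_z^\alpha$ be the law obtained by replacing $f_v^\alpha(x_v)$ with $x_v\log z$. Its odds at $v$ are $a_\alpha z$. The family $(\nu_z^\alpha)_\alpha$ satisfies the hypotheses with $\tilde h$, so the induction hypothesis applies to it. Set

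$$
A=\frac{1+\langle\sigma_v\rangle_{\tilde h}}{1-\langle\sigma_v\rangle_{\tilde h}},
\qquad B=e^{2h_v},
\qquad w=\frac{1+A}{1+AB}\in(0,1).
$$

Take $z=(a_\alpha a_{\alpha'})^{-1/2}$ and $r=(a_\alpha/a_{\alpha'})^{1/2}$. The odds under $\nu_z^\alpha$ and $\nu_z^{\alpha'}$ are $r$ and $1/r$. The induction hypothesis at $o=v$ therefore gives

$$
\frac{r-1}{r+1}\le\langle\sigma_v\rangle_{\tilde h}=\frac{A-1}{A+1}.
$$

Thus $a_\alpha/a_{\alpha'}\le A^2$. By assumption $b_\alpha/b_{\alpha'}\le B^2$. So there are $a,b>0$ with $a_\alpha\in[a/A,aA]$ and $b_\alpha\in[b/B,bB]$ for every $\alpha$.

**Step 3: a common potential at $v$.** We claim that some $z>0$ satisfies $w\nu_z^\alpha\le\mu^\alpha$ for every $\alpha$. The two laws agree conditionally on $x_v$, so only their marginals at $v$ need to be compared. The inequalities at $x_v=0$ and $x_v=1$ rearrange to

$$
z\ge wb_\alpha-\frac{1-w}{a_\alpha},
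\qquad
\frac1z\ge\frac w{b_\alpha}-(1-w)a_\alpha .
$$

It is enough to have $z\ge P$ and $1/z\ge Q$, where

$$
P=wbB-\frac{1-w}{aA},\qquad Q=\frac{wB}{b}-\frac{(1-w)a}{A}.
$$

Such a $z$ exists if $P\le0$ or $Q\le0$. Otherwise $z=P$ works, because

$$
PQ=w^2B^2+\frac{(1-w)^2}{A^2}-\frac{w(1-w)B}{A}\Big(ab+\frac1{ab}\Big)\le\Big(wB-\frac{1-w}{A}\Big)^2=1 .
$$

**Step 4: the coupling.** By Step 3, $\mu^\alpha=w\nu_z^\alpha+(1-w)\kappa^\alpha$, where $\kappa^\alpha$ is a probability law with the same conditionals given $x_v$ as $\mu^\alpha$.

With probability $w$, use the inductive coupling of the $\nu_z^\alpha$. Otherwise, draw each $X_v^\alpha$ from its marginal under $\kappa^\alpha$. The conditional laws on $V\setminus\{v\}$ then have site potentials $f_u^\alpha+\phi_{uv}(\cdot,X_v^\alpha)$ at the neighbors $u$ of $v$. They satisfy the hypotheses with $h_u+J_{uv}$ in place of $h_u$, and we couple them by induction. The Ising model with these fields is the original one conditioned on $\sigma_v=1$. Hence, for every $o$, including $o=v$,

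$$
\mathbb P\big(\text{the }X_o^\alpha\text{ are not all equal}\big)\le w\langle\sigma_o\rangle_{\tilde h}+(1-w)\langle\sigma_o\mid\sigma_v=1\rangle_{\tilde h}.
$$

The Ising laws with fields $h$ and $\tilde h$ agree conditionally on $\sigma_v$. They give $\sigma_v=-1$ the probabilities $1/(1+AB)$ and $1/(1+A)$, whose ratio is $w$. So the right side equals $\langle\sigma_o\rangle_h$. ∎

**Corollary B.1.** *Let $p$ belong to either class, let $U\subseteq V$, and suppose that outside $U$ the configurations $x,x'$ differ only on $\Gamma\subseteq V\setminus U$. Then*

$$
\mathsf T\big(p_U(\cdot\mid x),p_U(\cdot\mid x')\big)\le\sum_{o\in U}\langle\sigma_o\rangle_h,
$$

*for the Ising model on $U$ with coupling $\beta$ and fields $h_u=\beta\cdot\#\{\text{neighbors of }u\text{ in }\Gamma\}$.*

*Proof.* For binary pixels this is immediate from Theorem 4.2. For grayscale pixels, divide $[0,1]$ into equal intervals, and round each variable in $U$ to its interval's midpoint inside every pair potential. This does not increase any strength. Apply Theorem 4.2 to the interval labels, discarding intervals of zero $\psi_v$-mass. Where two labels agree, draw the same point from $\psi_v$ restricted to that interval. As the mesh tends to zero, the rounded laws converge in total variation to the original ones. ∎

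## C Proof of Theorem 4.1(a)

Let $\bar p$ be the product of the patch marginals of $p$. Let $\Gamma$ be the set of pixels that have a neighbor in another patch. We couple $X\sim p$ and $Y\sim\bar p$.

First draw $X_\Gamma$ and $Y_\Gamma$ independently. For each patch $P$, the restrictions $X_{\Gamma\cap P}$ and $Y_{\Gamma\cap P}$ are then i.i.d. Under both laws, the interiors $P\setminus\Gamma$ are conditionally independent given the values on $\Gamma$, with the same conditional kernels.

Apply Corollary B.1 to each interior. By (I1), a pixel at distance at least $j$ from $\Gamma$ contributes at most $m_j$. The other pixels make up a fraction at most $4j/R$. Therefore

$$
W(p,\bar p)\le m_j+4j/R.
$$

For binary pixels we gain a factor of two. In each patch, use Theorem 4.2 to couple the interiors $\xi^\tau$ for *all* boundary values $\tau$, independently of $(X_\Gamma,Y_\Gamma)$ and of the other patches. Fill in $X$ and $Y$ by evaluating this family at their boundary values. Given the family, $X_o$ and $Y_o$ are i.i.d. binary variables. They differ with probability at most $1/2$, and they agree if all the $\xi_o^\tau$ are equal. Thus

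$$
W(p,\bar p)\le\tfrac12m_j+4j/R.
$$

It remains to estimate $\bar p$. By subadditivity, $W(\bar p,\hat p)$ is at most a weighted average of the total variation errors on the patches. For binary pixels each error has expectation at most $(2^{R^2}/n)^{1/2}$.

For grayscale pixels, subtract constants so that $|\phi_{uv}|\le2L$. The conditional densities $p_P(\cdot\mid x)$ are then Lipschitz with a constant depending only on $R$ and $L$. So is the patch marginal, which is a mixture of them. The histogram error therefore tends to zero uniformly in $p$ and $d$.

Let $n\to\infty$, then $R\to\infty$, then $j\to\infty$, and use (I2). A diagonal choice of $R_n$ completes the proof. ∎

## D Proof of Theorem 4.3

**Stability.** Take $R=\lceil4D\chi\rceil$. Let $\mathcal Q$ be the list of nonempty intersections of the grid with translates of $\{1,\dots,R\}^D$. Every site belongs to $R^D$ of these blocks, and is an outside neighbor of at most $2DR^{D-1}$ of them. In particular $|\mathcal Q|\le R^Dd$.

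For $q$ in the class, let $K_q$ be the Markov kernel that chooses $Q\in\mathcal Q$ uniformly and resamples it from $q_Q(\cdot\mid x)$. Suppose $x,x'$ differ at a single site $y$. Resampling a block containing $y$ removes the difference.For a block adjacent to $y$, the Ising mean in Corollary B.1 equals the zero-field correlation $\langle\sigma_o\sigma_y\rangle_0$ on $Q\cup\{y\}$. By (I3), resampling this block adds at most $\chi$ differences in expectation. Other blocks add none. By duality, $K_q$ contracts $\mathsf T$ by the factor

$$
1-\frac{R^D-2DR^{D-1}\chi}{|\mathcal Q|}\le1-\frac{R^D}{2|\mathcal Q|}.
$$

Put $\Delta_Q(q)=\mathbb E_{X\sim p}\,\mathrm{TV}\big(p_Q(\cdot\mid X),q_Q(\cdot\mid X)\big)$. Since $pK_p=p$, we have $\mathsf T(p,pK_q)\le R^D|\mathcal Q|^{-1}\sum_Q\Delta_Q(q)$. The triangle inequality and $qK_q=q$ now give

$$
W(p,q)\le\frac2d\sum_{Q\in\mathcal Q}\Delta_Q(q). \tag{3}
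$$

**The estimator.** Each kernel $q_Q$ is determined by boundedly many bounded Lipschitz functions of at most two variables, and its normalizing constant is bounded below. The possible kernels therefore have an $\varepsilon$-net $\mathcal N_Q$ for the distance $\sup_x\mathrm{TV}$, with $\log|\mathcal N_Q|\le C\varepsilon^{-2}$.

Let $\mathcal A_Q$ consist of the Scheffé sets $\{x:k(x_Q\mid x)>k'(x_Q\mid x)\}$ for $k,k'\in\mathcal N_Q$. Write $k\mathbf 1_A(x)$ for the probability of $A$ after resampling $x_Q$ from $k$. With $\mathbb E_n$ denoting the empirical mean, define

$$
T_Q(q)=\max_{A\in\mathcal A_Q}\big|\mathbb E_n[\mathbf 1_A-q_Q\mathbf 1_A]\big|.
$$

Let $\hat p$ minimize $\sum_QT_Q(q)$ over the class, which is compact. Hoeffding's inequality gives $\mathbb E\,\zeta_Q\le C\varepsilon^{-1}n^{-1/2}$ for

$$
\zeta_Q=\max_{A\in\mathcal A_Q,\ k\in\mathcal N_Q}\big|(\mathbb E_n-\mathbb E_p)[\mathbf 1_A-k\mathbf 1_A]\big|.
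$$

Replacing $p_Q$ and $q_Q$ by nearest net points, and using the Scheffé set of these points, yields

$$
T_Q(p)\le\zeta_Q+2\varepsilon,\qquad\Delta_Q(q)\le T_Q(q)+\zeta_Q+6\varepsilon.
$$

Hence $\sum_Q\Delta_Q(\hat p)\le\sum_Q(2\zeta_Q+8\varepsilon)$. Taking $\varepsilon=n^{-1/4}$ in (3) proves the upper bound.

**The lower bound.** Choose $\lfloor d/2\rfloor$ disjoint edges, and let different pairs be independent. On each pair, independently place the usual Assouad prior of small Lipschitz perturbations of the uniform density on $[0,1]^2$. With small enough amplitude, the resulting densities belong to the class. The Bayes total variation risk on each pair is at least $cn^{-1/4}$, and $W(p,q)\ge d^{-1}\sum_e\mathrm{TV}(p_e,q_e)$, the sum being over the chosen edges. ∎

## E Lower Bound Above the Critical Point

We prove Theorem 4.1(b). Assume $\beta>\beta_c$, since otherwise there is nothing to prove, and let $d$ be large. Constants may depend on $\beta$.

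We first turn small blocks of pixels into bits. We then wire these bits so that the image displays a random Hadamard codeword. Finally, we hide the distribution of the codeword in very small external fields.

### E.1 Blocks as bits

Set $\rho=\lceil\log^3d\rceil$ and $\ell=\rho\lceil\log^2d\rceil$. In an $\ell\times\ell$ block, call a vertex *deep* if its distance from the boundary exceeds $\rho$. Call it *admissible* if it is deep, or if it lies on the boundary at distance more than $\rho$ from the corners. Below, $\delta$ denotes a bound of the form $\exp(-c\log^{3/2}d)$, where $c>0$ may decrease from line to line.

**Lemma E.1.** *Let $\sigma$ be the zero-field Ising model with coupling $\beta$ on the block. There are a constant $g_0>0$, numbers $g_u\in[g_0,1]$, and a random sign $S$ jointly distributed with $\sigma$, with these properties.*

*(a) Let $U$ be a set of admissible vertices at mutual distances at least $3\rho$. Then $(S,\sigma_U)$ is within $\delta$ in total variation of the following ideal law: $S$ is uniform and, given $S$, the spins are independent with means $g_uS$.*

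*(b) With probability at least $1-\delta$, we have $\ell^{-2}\sum_uS\sigma_u\ge m^*-2/\log d$.*

*Proof.* We use the random-cluster representation, in which open clusters receive independent uniform signs. We also use its standard FKG, finite energy, domain Markov, boundary monotonicity and planar duality properties (Grimmett, 2006).

A *dual path* in a rectangle is a sequence of inner faces in which consecutive faces are separated by a closed edge. The dual model is subcritical, and its wired connection probability from the center of a box to the boundary is the magnetization in (I3). Hence, whatever the states of the edges outside a box of radius $r$ around a face,

$$
\mathbb P(\text{a dual path joins the face to the boundary of the box})\le Ce^{-cr}. \tag{4}
$$

*Step 1: connections from the boundary.* Let $F=[-r,r]\times[0,2r]$, with any boundary condition. We claim that $(0,0)$ is connected inside $F$ to height $r$ with probability at least a constant $g_1>0$.

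Suppose the first $r_0$ edges above $(0,0)$ are open but the connection fails. Let $(0,y)$ be the highest point of the vertical axis in the cluster of $(0,0)$, so that $r_0\le y<r$. The edge above it lies on a dual curve that separates the cluster from the top of $F$. This curve must reach the boundary of $F$, so it contains a dual path from a face beside that edge to distance at least $y-2$.

By (4), for a large constant $r_0$, the probability that such a path exists for some $y\in[r_0,r)$ is at most $1/2$. The absence of these paths and the openness of the first $r_0$ edges are both increasing events. FKG and finite energy prove the claim.

*Step 2: there are no long dual paths.* Consider a rectangle with sides between $\rho$ and $\ell$ and free boundary conditions. We claim that it contains a dual path of diameter at least $\rho/10$ with probability at most $\delta$.

Put $r=\lfloor\sqrt\rho\rfloor$. Paths that visit a face at distance at least $r/2$ from the boundary are covered by (4) and a union bound. Any other such path runs along one side, within distance $r/2$ of it, for a length of at least $\rho/20$. It then prevents the connection of Step 1 in $c\sqrt\rho$ consecutive disjoint copies of $F$. This has probability at most $4\ell(1-g_1)^{c\sqrt\rho}\le\delta$.

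Apply this to the whole block. Except with probability $\delta$, there is a crossing cluster, and all other clusters have diameter less than $\rho/4$. Indeed, two distinct clusters of diameter at least $\rho/4$ would be separated by a long dual path. Let $S$ be the sign of a cluster of largest diameter.

*Step 3: approximate independence.* For admissible $u$, let $Q_u$ be the part of the block within distance $\rho$ of $u$. Let $E_u$ be the event that $u$ is connected to distance $\rho/4$, and let $g_u$ be its probability under free boundary conditions on $Q_u$. Any wiring of the sides of $Q_u$ that lie inside the block changes this probability by at most $\delta$.

This follows from the standard exploration coupling (cf. Alexander, 1998). Couple the free configuration below the other one, while revealing the dual paths of the free configuration that start from those sides. By Step 2, except with probability $\delta$, the exploration stops before coming within $\rho/2$ of $u$. It then leaves an open circuit around $u$, or an open arc with both ends on the boundary of the block. This is open in both configurations. The conditional laws inside are therefore the same, and we couple them identically.

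Step 1 gives $g_u\ge g_1$ for boundary vertices. Comparison with wired boundary conditions and (I2) give $g_u\ge m^*-\delta$ for deep vertices. The boxes $Q_u$ for $u\in U$ are disjoint, so the indicators of the $E_u$ are within $|U|\delta$ of independent Bernoulli$(g_u)$ variables.

On the good event of Step 2, $\sigma_u=S$ whenever $E_u$ occurs. The other vertices of $U$ lie in distinct small clusters and receive independent signs. This proves (a).

For (b), split the deep vertices into residue classes modulo $3\rho$ in both coordinates. Each class has at least $c\log^4d$ vertices. Apply (a) and Hoeffding's inequality, with deviation $1/\log d$, to each class. The vertices that are not deep form a fraction $O(\log^{-2}d)$. ∎

### E.2 Wiring a Hadamard code

Let $k$ be the largest even integer for which $T=\lfloor N/(2^{k/2}\ell)\rfloor\ge\log^2d$. Put $M=2^k$, so that

$$
M\ge c\,d/\log^{14}d. \tag{5}
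$$

Arrange $M$ square *tiles*, each consisting of $T\times T$ blocks, in a square array. They cover all but an $o(1)$ fraction of the pixels. Label the tiles by $b\in\mathbb F_2^k$. A *block configuration* $s$ assigns a sign to every block.

**Lemma E.2.** *There is a function*

$$
H(s)=\mathrm{const}+\sum_{B\sim B'}\bar J_{BB'}s_Bs_{B'}+\sum_B\bar h_Bs_B,
$$

*with nearest-neighbor interactions and with $|\bar J|,|\bar h|$ bounded by an absolute constant, and an integer-valued function $j(s)\ge0$, such that:*

1. *$H(s)\ge j(s)$, and at most $Md^{\,j}$ configurations have $j(s)=j$.*
2. *Exactly $M$ configurations $s^a$, indexed by $a\in\mathbb F_2^k$, have $j=0$, and $H$ vanishes on them.*
3. *Each tile $b$ has an output region, containing all but an $o(1)$ fraction of its blocks, on which $s^a=(-1)^{a\cdot b}$.*

*Proof.* We lay out a Boolean circuit with $k$ free input bits $a$. Run $k$ parallel wires down the left side of the array, with branches along the bottom of each row of tiles. In tile $b$, a vertical wire starts with value $0$, crosses these wires, and adds $a_i$ modulo $2$ whenever $b_i=1$. Copy its final value to the rest of the tile along a spanning tree.

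A crossing can be replaced by a planar circuit of three XOR gates, and an XOR gate by a planar circuit of AND and NOT gates (Goldschlager, 1977). Each replacement takes constant area. So all but $O(kT)=o(T^2)$ blocks of a tile are in its output region. Unused blocks are constrained to be $0$.

In $\{0,1\}$ variables, copying, negation and fixing a constant are enforced by penalties of degree at most two. The constraint $z=xy$ is enforced by

$$
3z+xy-2xz-2yz,
$$

which is $0$ if the constraint holds and at least $1$ otherwise. This penalty lives on a triangle, each of whose vertices has one outside wire. Draw each edge of the triangle as a short grid path. Copy one endpoint along the path, and put the quadratic term on the last step.

A failed copy on such a path changes the quadratic term by at most $2$, so give every copy constraint penalty $3$. The total penalty $H$ is then at least the number $j$ of failed constraints. There are at most $d$ constraints, and a configuration is determined by its inputs and its set of failed constraints. Encoding a bit $x$ by the sign $(-1)^x$ completes the proof. ∎

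### E.3 The hard family

Fix a small $\gamma>0$, and set $\varepsilon=\gamma^3$ and $\lambda=\log(2/(\varepsilon\gamma))$. Let $A\subseteq\mathbb F_2^k$ contain each element independently with probability $\varepsilon$. Define

$$
\theta_b=\frac\lambda M\sum_a(\mathbf 1_A(a)-\varepsilon)(-1)^{a\cdot b}.
$$

Fourier inversion and Parseval's identity give

$$
\sum_b\theta_b(-1)^{a\cdot b}=\lambda(\mathbf 1_A(a)-\varepsilon),\qquad\sum_b\theta_b^2\le\lambda^2. \tag{6}
$$

Choose one block $B(b)$ in the output region of each tile. Call $A$ *typical* if

- $\max_b|\theta_b|\le\lambda(\log d)/\sqrt M$, and
- $\big|\sum_b\theta_bs_{B(b)}\big|\le j(s)\log d$ for every $s$ with $j(s)\ge1$.

For fixed $s$, the sum in the second condition is a linear form in the independent centered variables $\mathbf 1_A(a)-\varepsilon$. By Parseval's identity its coefficient vector has norm $\lambda$. Hoeffding's inequality bounds its failure probability by $2\exp(-2j(s)^2\log^2d/\lambda^2)$. A union bound using Lemma E.2, together with Hoeffding's inequality for each $\theta_b$, shows that $A$ is typical with probability $1-o(1)$.

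Our prior is the law of $A$ conditioned on being typical. The bound on $\theta_0$ ensures that $|A|\ge\varepsilon M/2$.

We now define $p_A\in\mathcal B_d(\beta)$. Let $\Lambda=6\log d$ and $t=\lceil C_1\log d\rceil$. Put coupling $\beta$ on every edge inside a block, and add the following terms.

- Join adjacent blocks $B,B'$ by $t$ edges $uu'$, with $g_ug_{u'}\tanh J_{uu'}=-\tanh(\Lambda\bar J_{BB'}/t)$.
- In each block $B$, put fields on $t$ deep vertices $u$, with $g_u\tanh h_u=-\tanh(\Lambda\bar h_B/t)$.
- In each block $B(b)$, put a field $\eta_b$ on one further deep vertex $u_b$, with $g_{u_b}\tanh\eta_b=\tanh\theta_b$.

All other couplings and fields are zero. Since $\rho t=o(\ell)$, the vertices used in each block can be chosen admissible and $3\rho$-separated, independently of $A$, with each used only once. For a large constant $C_1$ the equations have solutions with $|J_{uu'}|\le\beta$ and $|h_u|\le1$. Let $p_0$ be the same model with $\theta=0$.

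**Reduction to ideal blocks.** Start with independent blocks. By Lemma E.1, couple each one to its ideal version so that, except with probability $2\delta$, the two agree on $S$ and the chosen vertices, and (b) holds. Otherwise say that the block *fails*.

Reweight this joint law by the exponential of the added terms, evaluated either on the real spins or on the ideal ones. The first choice produces $p_A$. The added terms touching a given block total $O(\log d)$ in absolute value. Under either reweighting, that block therefore fails with probability at most $d^{O(1)}\delta$. The two reweighted laws coincide conditionally on no block failing, an event of probability at least $1-d^{-3}$ under each.

In the ideal model,

$$
\mathbb E\big[e^{J\sigma_u\sigma_{u'}}\mid S\big]=\cosh J\,\big(1+g_ug_{u'}S_BS_{B'}\tanh J\big),
$$

and similarly for fields. After reweighting, the law of the ideal block signs is thus exactly proportional to

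$$
\exp\Big(-\Lambda H(s)+\sum_b\theta_bs_{B(b)}\Big).
$$

By (6), typicality and Lemma E.2, configurations with $j(s)\ge1$ have total probability at most

$$
e^\lambda\sum_{j\ge1}d^{\,j}d^{-6j}d^{\,j}\le d^{-3}.
$$

The remaining configurations $s^a$ have probabilities proportional to $e^{\lambda\mathbf 1_A(a)}$. Write $\pi_A$ for this law of $a$. Then

$$
\pi_A(A^c)\le\gamma,\qquad\max_a\pi_A(a)\le\frac{2}{\varepsilon M}. \tag{7}
$$

Let $z^a\in\{-1,0,1\}^V$ equal $(-1)^{a\cdot b}$ on tile $b$ and zero outside the tiles. We have shown that $X\sim p_A$ can be coupled with $a\sim\pi_A$ so that, with probability $1-o(1)$,

$$
\tfrac1d\,X\cdot z^a\ge m^*-o(1). \tag{8}
$$

### E.4 Completion of the proof

**Each image carries bounded information.** The laws $p_A$ and $p_0$ differ only in the fields $\eta_b$. Bounding KL divergence by its symmetrization gives

$$
\mathrm{KL}(p_A\|p_0)\le\sum_b\eta_b\big(\mathbb E_A\sigma_{u_b}-\mathbb E_0\sigma_{u_b}\big).
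$$

We have $|\eta_b|\le C|\theta_b|$, so $\sum_b|\eta_b|\le C\lambda\sqrt M$. Passing to the ideal models therefore changes the right side by $o(1)$.

In those models $\mathbb E[\sigma_{u_b}\mid S]=g_{u_b}S_{B(b)}+O(|\eta_b|)$, and $g_{u_b}\eta_b=\theta_b+O(\theta_b^2)$. By (6),

$$
\mathrm{KL}(p_A\|p_0)\le(\mathbb E_A-\mathbb E_0)\sum_b\theta_bS_{B(b)}+O(\lambda^2)+o(1)\le C_\gamma .
$$

It follows that $I(A;\text{sample})\le C_\gamma n$.

**A fixed estimate rarely succeeds.** Fix a law $q$ on $\{\pm1\}^V$. For an image $y$, let

$$
\mathrm{List}(y)=\{a:\ y\cdot z^a>\gamma d\}.
$$

The vectors $z^a$ are orthogonal with squared norms at most $d$, so Bessel's inequality gives $|\mathrm{List}(y)|\le\gamma^{-2}$. Put

$$
r_a=\mathbb P_{Y\sim q}\big(a\in\mathrm{List}(Y)\big),
\qquad
Z_q(A)=\sum_{a\in A}\min\Big(r_a,\frac2{\varepsilon M}\Big).
$$

Take any coupling of $X\sim p_A$ and $Y\sim q$, and adjoin $a\sim\pi_A$ as in (8). The fraction of differing pixels is at least $(X-Y)\cdot z^a/(2d)$. By (7), $a\in\mathrm{List}(Y)$ with probability at most $\gamma+Z_q(A)$. Therefore, uniformly in $q$ and typical $A$,

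$$
W(p_A,q)\ge\tfrac12\big(m^*-2\gamma-Z_q(A)\big)-o(1). \tag{9}
$$

Before conditioning on typicality, $Z_q(A)$ is a sum of $M$ independent terms in $[0,2/(\varepsilon M)]$. Its mean is at most $\varepsilon\sum_ar_a\le\varepsilon\gamma^{-2}=\gamma$. Under our prior, Hoeffding's inequality thus gives

$$
\mathbb P\big(Z_q(A)>2\gamma\big)\le2e^{-\gamma^8M/2}.
$$

By (5), $n\le d/\log^{15}d$ implies $n=o(M)$. So (2) shows that every estimator has $\mathbb P(Z_{\hat p}(A)>2\gamma)=o(1)$. By (9), its Bayes risk is at least $m^*/2-2\gamma-o(1)$. Letting $\gamma\downarrow0$ proves the bound for $\mathcal B_d(\beta)$.

**Grayscale images.** Replace each spin $-1$ or $+1$ by an independent draw from the symmetric triangular density on $[0,\frac13]$ or $[\frac23,1]$, respectively. Let $\omega$ equal $-1$ on the first interval, equal $+1$ on the second, and be linear in between.

The resulting density has the form (1). Each $\psi_v$ is a mixture of the two triangles and is $36$-Lipschitz. Each $\phi_{uv}(x,y)=J_{uv}\omega(x)\omega(y)$ is $9\beta$-Lipschitz with strength at most $\beta$. So the density belongs to $\mathcal L_d(\beta,L)$.

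Samples from it can be simulated from binary samples. Thresholding at $1/2$ recovers the spins and does not increase $W$. Hence $\mathcal R_n(\mathcal L_d(\beta,L))\ge\mathcal R_n(\mathcal B_d(\beta))$, which completes the proof of Theorem 4.1(b). ∎
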